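# A Memory-One BFGS Algorithm for the Matrix Largest Eigenvalue Problem: Fletcher–Reeves with Exact Line Search Has the Worst-Case Order of Lanczos

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory quasi-Newton methods often find the largest eigenvalue of a symmetric matrix, although their convergence theory promises only a critical point. This study proves global optimality, with an optimal rate, for one such method. It applies a BFGS update with memory one and a modified secant equation to the Rayleigh quotient, using an exact line search and no preconditioner. The resulting iteration is the classical Fletcher–Reeves method. It has no parameter and restarts only when the line search runs to infinity. In exact arithmetic, it reaches the largest eigenvalue from every initial point that is not orthogonal to the corresponding eigenspace. If $c_0$ is the cosine of the initial angle, the error relative to the spread of the spectrum is at most $(8\ln(1/c_0)+18)^2/(k+1)^2$ after $k$ iterations. For a relative eigenvalue gap $\gamma$, accuracy $\varepsilon$ takes $O(\gamma^{-1/2}\ln(1/(c_0\varepsilon)))$ iterations. Up to absolute constants, these are the classical iteration bounds of the Lanczos method. With a random start and sufficiently large dimension, the first bound has the best order possible for any algorithm based on matrix-vector products.

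**Key words:** unconstrained optimization, limited memory BFGS method, Fletcher–Reeves method, global convergence, largest eigenvalue problem, Lanczos method.

**AMS subject classifications:** 90C30, 65K05, 90C53, 65F15

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. The subject of this paper is the non-convex minimization problem

$$\min_{x\ne0}\ f(x)=-\tfrac12R(x),\qquad R(x)=\frac{x^\top Ax}{\|x\|^2}.\tag{1.1}$$

Every eigenvector of $A$ is a critical point of $f$, but only those belonging to $\lambda_1$ are global minimizers. We write $g_k=\nabla f(x_k)$.

The limited memory BFGS (L-BFGS) method [13] takes steps $x_{k+1}=x_k+\alpha_kd_k$ along $d_k=-H_kg_k$. The matrix $H_k$ is built from the latest $m$ pairs $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. Shi, Yang & Xiao [21] combined it with the modified secant equation of Li & Fukushima [12] and an Armijo line search. For positive definite $A$, they applied it to Auchmuty's formulation [2] of the eigenvalue problem,

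$$\min_{x\in\mathbb R^n}\ F(x)=\tfrac14\|x\|^4-\tfrac12x^\top Ax.\tag{1.2}$$

A later variant is given in [18]. The experiments in [21] reproduce the largest eigenvalue computed by the Lanczos-based solver EIGS, whereas the analysis concerns critical points and gives no rate. This leaves two questions. Can an optimization method of this kind be guaranteed to find the *largest* eigenvalue? Can it be guaranteed to do so as fast as the Lanczos method?

For memory one and an exact line search, L-BFGS is a nonlinear conjugate gradient method [19]. Such methods have been applied to the Rayleigh quotient since Bradbury & Fletcher [3]; see [6, 10, 14] for later developments. The closest global result known to us is that of Yang [24], who proved convergence of a modified Bradbury–Fletcher method to an eigenpair and, under certain conditions, to the extreme one.

Rates of Lanczos order have been proved for specially designed iterations. The accelerated methods in [1, 20] require spectral parameters and a good initial point. The power method with momentum [23] requires a momentum tuned to the spectrum. The Lanczos method itself can be run in little memory by a second pass or by compression [4]. The general theory of nonlinear conjugate gradients gives no reason to expect such rates. The Fletcher–Reeves method [7] can jam in a long sequence of tiny steps [16], and it can be slower than steepest descent even on strongly convex functions [5].

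We answer both questions affirmatively for the Fletcher–Reeves method applied to (1.1) with an exact line search. This method is a memory-one BFGS method with a modified secant equation. Let $c_0>0$ be the cosine of the angle between $x_0$ and the eigenspace of $\lambda_1$. We prove

$$\frac{\lambda_1-R(x_k)}{\lambda_1-\lambda_n}\le\left(\frac{8\ln(1/c_0)+18}{k+1}\right)^2\qquad\text{for all }k\ge0,\tag{1.3}$$

together with a linear rate governed by the square root of the relative gap. The algorithm uses no information on the spectrum, and $x_0$ may be arbitrarily close to a saddle point. To our knowledge, these are the first global bounds of Lanczos order for a classical nonlinear conjugate gradient or quasi-Newton method on the eigenvalue problem. They do not cover the particular algorithm of [21], which has a different objective, secant vector and line search.

The proof has two main ingredients. First, after a suitable scaling, the iterates and certain extrapolated points stay in a fixed ball, which keeps them away from all other eigenvectors. Second, the method cannot jam on (1.1): every step of finite length gains at least half of the standard guarantee for steepest descent. The extrapolated points are analogues of points used for *linear* conjugate gradients by Hestenes & Stiefel [8] and by Karimi & Vavasis [9]. We follow the inner product of consecutive residuals in the spirit of Paige's analysis of the Lanczos process [15].

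Section 2 fixes notation and recalls the results used for comparison. Section 3 states the algorithm and proves its convergence and rates. Section 4 treats random initial points, and Section 5 concludes. All norms are Euclidean, and arithmetic is exact.

## 2. Preliminaries

The following is the only assumption on the data.

**Assumption 2.1.** *The matrix $A$ is real symmetric with $\lambda_1>\lambda_n$, and $x_0$ is not orthogonal to the eigenspace of $\lambda_1$.*

Let $e$ be the normalized orthogonal projection of $x_0$ onto that eigenspace, and let $\lambda_*$ be the largest eigenvalue smaller than $\lambda_1$. Put

$$c_0=\frac{e^\top x_0}{\|x_0\|},\qquad \Lambda=\ln\frac1{c_0},\qquad \gamma=\frac{\lambda_1-\lambda_*}{\lambda_1-\lambda_n}\in(0,1].$$

If $x\ne0$ lies in the Krylov space generated by $A$ and $x_0$, its component in the eigenspace of $\lambda_1$ is a multiple of $e$. Expansion in eigenvectors therefore gives

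$$\sin^2\angle(x,e)\le\frac1\gamma\cdot\frac{\lambda_1-R(x)}{\lambda_1-\lambda_n}.\tag{2.1}$$

The next theorem connects (1.1) with (1.2).

**Theorem 2.1.** *[2] If $A$ is positive definite, then $\min F=-\lambda_1^2/4$. The nonzero critical points of $F$ are the vectors $\sqrt{\lambda_j}\,e_j$, where $e_j$ is a unit eigenvector for $\lambda_j$. They are saddle points when $\lambda_j\ne\lambda_1$.*

The Lanczos method reduces the left side of (1.3) to $\varepsilon$ in $O(\gamma^{-1/2}\ln(1/(c_0\varepsilon)))$ steps [17]. Without a gap, the standard bound is as follows.

**Theorem 2.2.** *[11] Let $A$ be positive definite, $n\ge8$, and let $x_0$ be uniformly distributed on the unit sphere. After $k\ge4$ Lanczos steps, the expected relative error of the largest Ritz value is at most $2.575\,(\ln n/(k-1))^2$.*

This order is optimal in large dimension. By [22], when $n$ is at least a suitable polynomial in $1/\varepsilon$, every randomized algorithm that accesses a symmetric matrix through matrix-vector products needs $\Omega(\varepsilon^{-1/2}\ln n)$ products in the worst case to find a vector whose Rayleigh quotient has a small relative error $\varepsilon$. None of these cited results is used in Section 3.

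## 3. Algorithm and its convergence

### 3.1. Review on the memory-one update

With memory one, initial matrix $I$ and a secant vector $\widehat y_k$, the L-BFGS matrix is

$$H_{k+1}=\Big(I-\frac{s_k\widehat y_k^\top}{s_k^\top\widehat y_k}\Big)\Big(I-\frac{\widehat y_ks_k^\top}{s_k^\top\widehat y_k}\Big)+\frac{s_ks_k^\top}{s_k^\top\widehat y_k}.\tag{3.1}$$

An exact line search gives $g_{k+1}^\top s_k=0$. Starting from $d_0=-g_0$, we obtain by induction

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^\top\widehat y_k}{d_k^\top\widehat y_k},\qquad g_k^\top d_k=-\|g_k\|^2.\tag{3.2}$$

The secant equations discussed in [21] correct $y_k$ by a multiple of $s_k$. We correct it by a multiple of $g_{k+1}$:

$$\widehat y_k=y_k+\frac{g_k^\top g_{k+1}}{\|g_{k+1}\|^2}\,g_{k+1}.\tag{3.3}$$

Then $s_k^\top\widehat y_k=\alpha_k\|g_k\|^2>0$, so $H_{k+1}$ is positive definite. Moreover,

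$$\beta_{k+1}=\beta_{k+1}^{FR}:=\|g_{k+1}\|^2/\|g_k\|^2,$$

which is the coefficient of Fletcher & Reeves [7].

### 3.2. Algorithm

The gradient of (1.1) is $\nabla f(x)=-(Ax-R(x)x)/\|x\|^2$. The function $f$ may decrease along a whole ray $x_k+\alpha d_k$, with limit $f(d_k)$. In that case we move to the limiting direction and discard the memory.

**Algorithm 3.1.**

**Step 0.** Choose $x_0\ne0$. Set $k:=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** If $k=0$ or the previous step was infinite, set $d_k=-g_k$. Otherwise set $d_k=-H_kg_k$ by (3.1) and (3.3), that is, $d_k=-g_k+\beta_k^{FR}d_{k-1}$.

**Step 3.** If $f(x_k+\alpha d_k)$ has a minimizer $\alpha_k$ on $[0,\infty)$, set $x_{k+1}=x_k+\alpha_kd_k$ and call the step *finite*. Otherwise set $x_{k+1}=d_k$ and call the step *infinite*.

**Step 4.** Set $k:=k+1$ and go to Step 1.

Lemma 3.1 shows that Step 3 amounts to solving one quadratic equation. Each iteration needs the single product $Ad_k$, and it suffices to store $x_k$, $Ax_k$, $d_k$ and $Ad_k$. If the algorithm stops, we regard the sequence as constant from then on.

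The iterates are not normalized. One may divide $x_k$ by a positive number if $g_{k-1}$ and $d_{k-1}$ are multiplied by the same number. Normalizing $x_k$ alone defines a different method.

### 3.3. Global convergence

In this subsection only, we allow any coefficient

$$\beta_k=\vartheta_k\beta_k^{FR},\qquad 0\le\vartheta_k\le1,\tag{3.4}$$

in Step 2. Multiplying $A$ by a positive number does not change the directions of the iterates, so in all proofs of Section 3 we assume $\lambda_1-\lambda_n=1$. Write

$$\rho_k=R(x_k),\quad r_k=Ax_k-\rho_kx_k,\quad \varepsilon_k=\lambda_1-\rho_k,\quad \delta_k=\rho_{k+1}-\rho_k,\quad c_k=\frac{e^\top x_k}{\|x_k\|}.$$

Thus $\varepsilon_k\in[0,1]$ is the left side of (1.3).

When $g_k\ne0$, put $\mu_k=\|x_k\|^2/\|r_k\|^2$ and $p_k=d_k/\|g_k\|^2$. Let $p_k^-=0$ if $k=0$ or step $k-1$ is infinite, and let $p_k^-=\vartheta_kp_{k-1}$ otherwise. With $t_k=\alpha_k\|g_k\|^2$, the iteration reads

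$$p_k=p_k^-+\mu_kr_k,\qquad x_{k+1}=x_k+t_kp_k\quad\text{(finite step)}.\tag{3.5}$$

After a finite step, $r_{k+1}$ is orthogonal to $p_k$ and $x_{k+1}$, hence also to $x_k$. Therefore

$$r_k^\top x_k=r_k^\top p_k^-=0,\qquad r_k^\top p_k=\|x_k\|^2,\qquad e^\top r_k=\varepsilon_k\,e^\top x_k.\tag{3.6}$$

Split the direction as

$$p_k=v_kx_k+u_k,\qquad u_k^\top x_k=0,\qquad \eta_k=\|u_k\|^2/\|x_k\|^2.$$

Passing from $p_k^-$ to $p_k$ leaves the coefficient $v$ unchanged and increases $\eta$ by $\mu_k$. Also $x_{k+1}^\top p_k=x_k^\top p_k+t_k\|p_k\|^2$ after a finite step. By induction, $v_k\ge0$ and $\eta_k\ge\mu_k>0$.

**Lemma 3.1.** *If step $k$ is finite, then $\delta_k>0$ and*

$$\frac{\delta_k}{t_k}=\frac1{1+t_kv_k}=1-\delta_kv_k,\qquad x_{k+1}=(1+t_kv_k)(x_k+\delta_ku_k),\qquad \delta_k\eta_k\ge1.\tag{3.7}$$

*If step $k$ is infinite, then $\delta_kv_k\ge1$.*

*Proof.* Drop the index $k$. We have $x+tp=(1+tv)(x+\sigma u)$, where $\sigma=t/(1+tv)$ ranges over $[0,1/v)$ and $1/0=\infty$. Put $\kappa=u^\top(A-\rho I)u/\|x\|^2$. By (3.6),

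$$G(\sigma):=R(x+\sigma u)-\rho=\frac{2\sigma+\kappa\sigma^2}{1+\eta\sigma^2}.$$

For $\sigma>0$, both $G'(\sigma)$ and $G(\sigma)-\sigma$ have the sign of $1+\kappa\sigma-\eta\sigma^2$. This quadratic has exactly one positive root $\sigma_*$.

If $\sigma_*<1/v$, the step is finite and $\delta=G(\sigma_*)=\sigma_*$. This gives the identities in (3.7), and

$$\frac1\delta=\eta\delta-\kappa=\frac{u^\top(\rho_{k+1}I-A)u}{\|x\|^2}\le\eta.$$

If $\sigma_*\ge1/v$, the step is infinite and $\delta=G(1/v)\ge1/v$. □

We now rescale the iterates, for the analysis only. Define

$$\chi_k=\frac{\varepsilon_k}{t_k+\varepsilon_{k+1}}\ \text{ for a finite step},\qquad \chi_k=0\ \text{ for an infinite step}.$$

For a finite step, $\delta_k\le t_k$ and $\varepsilon_k=\delta_k+\varepsilon_{k+1}$ give $\delta_k/t_k\le\chi_k\le1$. By Lemma 3.1, in both cases

$$0\le\chi_k\le1,\qquad 1-\chi_k\le\delta_kv_k.\tag{3.8}$$

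Let $(\bar x_k,\bar p_k^-,\bar p_k,\bar r_k)=\nu_k(x_k,p_k^-,p_k,r_k)$, with $\nu_k>0$ chosen so that $\|\bar x_0\|=c_0$ and

$$\bar x_{k+1}=\chi_k\bar x_k+(\varepsilon_k-\chi_k\varepsilon_{k+1})\bar p_k,\qquad \bar p_{k+1}^-=\vartheta_{k+1}\chi_k\bar p_k.\tag{3.9}$$

For a finite step, this means $\nu_{k+1}=\chi_k\nu_k$. For an infinite step, it means $\bar x_{k+1}=\varepsilon_k\bar p_k$, which is a positive multiple of $x_{k+1}$. The extrapolated points are

$$z_k^-=\bar x_k+\varepsilon_k\bar p_k^-,\qquad z_k=\bar x_k+\varepsilon_k\bar p_k.$$

Let $\mathcal B=\{z:\|z\|^2\le e^\top z\}$. This is the ball with diameter $[0,e]$.

**Lemma 3.2.** *The points $\bar x_k$, $\varepsilon_k\bar p_k^-$, $\varepsilon_k\bar p_k$, $z_k^-$ and $z_k$ lie in $\mathcal B$ whenever they are defined. Moreover, $\|\bar x_k\|\ge c_0$.*

*Proof.* Initially $e^\top\bar x_0=c_0^2=\|\bar x_0\|^2$ and $\bar p_0^-=0$. Suppose that $\bar x_k$, $\varepsilon_k\bar p_k^-$ and $z_k^-$ lie in $\mathcal B$. For any $z$ orthogonal to $r_k$, (3.6) gives

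$$\begin{aligned}\|z+\varepsilon_k\mu_k\bar r_k\|^2&=\|z\|^2+\varepsilon_k^2\mu_k\|\bar x_k\|^2,\\ e^\top(z+\varepsilon_k\mu_k\bar r_k)&=e^\top z+\varepsilon_k^2\mu_k\,e^\top\bar x_k.\end{aligned}\tag{3.10}$$

Taking $z=\varepsilon_k\bar p_k^-$ and $z=z_k^-$ shows that $\varepsilon_k\bar p_k$ and $z_k$ lie in $\mathcal B$. By convexity, $\mathcal B$ contains the parallelogram

$$\{a\bar x_k+b\bar p_k:\ 0\le a\le1,\ 0\le b\le\varepsilon_k\}.$$

By (3.9), this parallelogram contains $\bar x_{k+1}$, $\varepsilon_{k+1}\bar p_{k+1}^-$ and $z_{k+1}^-$. This completes the induction.

Finally, (3.8) and (3.9) yield $\bar x_k^\top\bar x_{k+1}\ge(\chi_k+\delta_kv_k)\|\bar x_k\|^2\ge\|\bar x_k\|^2$. Hence $\|\bar x_k\|$ is nondecreasing. □

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 3.1 with any coefficients satisfying (3.4). Then, for all $k$,*

$$c_k\ge c_0,\qquad \lambda_1-R(x_k)\le\frac{\|r_k\|}{c_0\|x_k\|},\qquad \varepsilon_k\le\frac1{1+c_0^2k}.$$

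*In particular, $x_k/\|x_k\|\to e$, and the algorithm can stop only at a global minimizer.*

*Proof.* Lemma 3.2 gives $c_k\ge\|\bar x_k\|\ge c_0$. The second inequality then follows from $e^\top r_k=\varepsilon_ke^\top x_k$.

The same lemma gives $\varepsilon_k\|\bar p_k\|\le1$, so $v_k^2+\eta_k\le(c_0\varepsilon_k)^{-2}$. By Lemma 3.1, $\delta_k\ge c_0^2\varepsilon_k^2$ for both kinds of step. Thus $1/\varepsilon_{k+1}\ge1/\varepsilon_k+c_0^2$ whenever $\varepsilon_{k+1}>0$, which proves the third inequality. The convergence of $x_k/\|x_k\|$ follows from (2.1) and $c_k>0$. □

**Remark 3.1.** A secant vector $\widehat y_k=y_k+\tau_ks_k$ with $\tau_k\ge0$, as in [12, 21], gives

$$\beta_{k+1}=\frac{g_{k+1}^\top y_k}{\|g_k\|^2+\tau_k\alpha_k\|d_k\|^2}.$$

Theorem 3.1 therefore also covers this update, provided that it is skipped when $g_{k+1}^\top y_k<0$ and that $\tau_k$ is large enough to ensure $\beta_{k+1}\le\beta_{k+1}^{FR}$.

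### 3.4. Convergence rate without a gap

From now on $\vartheta_k=1$, as in Algorithm 3.1. Then (3.9) gives

$$z_{k+1}^-=z_k-(1-\chi_k)\bar x_k.\tag{3.11}$$

For a steepest descent step we have $\eta_k=\mu_k$, and (3.7) guarantees $\delta_k\mu_k\ge1$. The next lemma shows that the memory never costs more than a factor of two in this guarantee.

**Lemma 3.3.** *Every finite step of Algorithm 3.1 satisfies $\delta_k\mu_k\ge1/2$.*

*Proof.* For a finite step put $\omega_k=r_k^\top r_{k+1}/t_k$. We prove the assertion together with

$$\omega_k\le\tfrac12\|x_{k+1}\|^2\tag{3.12}$$

by induction. If $p_k^-=0$, then $\delta_k\mu_k\ge1$. In this case $p_k$ is parallel to $r_k$, so $\omega_k=0$.

Otherwise steps $k-1$ and $k$ are both finite. Dividing all vectors by $\|x_k\|$, we may assume $\|x_k\|=1$. Then $\omega_{k-1}\le1/2$ and $\mu_k\|r_k\|^2=1$. Abbreviate

$$p=p_{k-1},\quad t'=t_{k-1},\quad (r,t,\delta,\mu,v)=(r_k,t_k,\delta_k,\mu_k,v_k).$$

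The definition of the residuals gives

$$t'(A-\rho_kI)p=r-r_{k-1}+\delta_{k-1}x_{k-1},\tag{3.13}$$

$$t(A-\rho_{k+1}I)(p+\mu r)=r_{k+1}-r+\delta x_k.\tag{3.14}$$

Since $x_{k-1}^\top p\ge0$, we have

$$v=x_k^\top p\ge t'\|p\|^2>0,\qquad \|x_{k-1}\|^2\le x_{k-1}^\top x_k=1-t'v.\tag{3.15}$$

Take inner products of (3.13) with $r$ and with $p$. By (3.6) and (3.15),

$$r^\top Ap=\frac1{\mu t'}-\omega_{k-1},\qquad p^\top(A-\rho_kI)p\ge-\frac{\|x_{k-1}\|^2}{t'}\ge v-\frac1{t'}.\tag{3.16}$$

Next take the inner product of (3.14) with $r$. Since $\mu\,r^\top(A-\rho_{k+1}I)r\ge-1$, we obtain

$$\frac1\mu\Big(\frac1t+\frac1{t'}\Big)\le1+\omega_{k-1}+\omega_k.\tag{3.17}$$

Finally take the inner product of (3.14) with $p$. The relation $r_{k+1}^\top(p+\mu r)=0$ gives $r_{k+1}^\top p=-\mu t\omega_k$. Hence, by (3.16),

$$-\mu\omega_k+\frac{\delta v}t\ge v-\delta\|p\|^2-\mu\omega_{k-1}.$$

Because $\delta/t=1-\delta v$, this says that

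$$\mu(\omega_k-\omega_{k-1})\le\delta(\|p\|^2-v^2).\tag{3.18}$$

Put $h=\delta\mu$, $X=\delta^2(\|p\|^2-v^2)\ge0$ and $Y=tv>0$. By (3.7), $1/(\delta v)=1+1/Y$. Together with (3.15), this gives

$$\frac\delta t+\frac\delta{t'}\ge1-\delta v+\frac{\delta\|p\|^2}v=1+\frac X{\delta v}=1+X+\frac XY.$$

Inequality (3.18) reads $\omega_k\le\omega_{k-1}+X/h$. Substituting both facts in (3.17) yields

$$\frac1h\Big(1+\frac XY\Big)\le1+2\omega_{k-1}\le2.$$

Therefore $h\ge1/2$, and

$$\omega_k\le\frac12+\frac{2XY}{X+Y}\le\frac{1+X+Y}2.$$

On the other hand, (3.7) and $\eta_k\ge\|p\|^2-v^2$ give $\|x_{k+1}\|^2\ge(1+Y)^2(1+X)\ge1+X+Y$. This proves (3.12). □

For the remaining inductions, a *state* is a triple $(x,p,\varepsilon)$ of the form $(x_k,p_k^-,\varepsilon_k)$ or $(x_k,p_k,\varepsilon_k)$ with $\varepsilon_k>0$. Every state with $p\ne0$ arises from the preceding one either by an *update* $p\mapsto p+\mu r$ or by a finite step $(x,\varepsilon)\mapsto(x+tp,\varepsilon-\delta)$.

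Define

$$K_j=\frac{\varepsilon_j\,e^\top p_j}{e^\top x_j},\qquad a_j=\frac{\varepsilon_j^2\mu_j}{1+K_j},\qquad b_j=(1+K_j)\frac{\delta_j}{\varepsilon_j}.$$

By Lemma 3.2 and (3.10), $K_j>0$ and

$$e^\top z_j=(1+K_j)\,e^\top\bar x_j,\qquad e^\top z_j^-=(1-a_j)\,e^\top z_j,\qquad 0<a_j<1.\tag{3.19}$$

**Lemma 3.4.** *We have $a_jb_j\ge\varepsilon_j/2$ for a finite step and $b_j\ge1$ for an infinite step. If $i\le k$ and $\varepsilon_k>0$, then*

$$\sum_{j=i}^{k-1}\ln\big[(1+a_j)(1+b_j)\big]\le4\Lambda+3\ln\frac{\varepsilon_i}{\varepsilon_k}.\tag{3.20}$$

*Proof.* Since $a_jb_j=\varepsilon_j\delta_j\mu_j$, the first assertion follows from Lemma 3.3. We next show that every state satisfies

$$\frac{e^\top p}{e^\top x}\ge\frac{\varepsilon\|p\|^2}{\|x\|^2+\varepsilon\,x^\top p}.\tag{3.21}$$

This holds when $p=0$. An update increases the left side by $\varepsilon\mu$ and the right side by at most $\varepsilon\mu$. For $p\ne0$, we have $e^\top p>0$ by Lemma 3.2, so (3.21) is equivalent to

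$$\frac{e^\top x}{e^\top p}\le\frac{\|x\|^2}{\varepsilon\|p\|^2}+\frac{x^\top p}{\|p\|^2}.$$

A finite step adds $t$ to both the left side and the last term, and it increases the remaining term. This proves (3.21).

Fix $j$ and drop the index. By (3.21), $1+K\ge1+(\varepsilon v)^2/(1+\varepsilon v)\ge\varepsilon v$. With $q=\delta/\varepsilon$, (3.8) gives

$$1-\chi\le\delta v\le q(1+K)=b.\tag{3.22}$$

In particular, $b\ge1$ for an infinite step.

Now let $\varepsilon_{j+1}=(1-q)\varepsilon_j>0$. From (3.11), (3.19) and (3.22),

$$e^\top z_{j+1}^-\ge(1-q)\,e^\top z_j\ge(1-q)(1+a)\,e^\top z_j^-.\tag{3.23}$$

From (3.9),

$$\frac{e^\top\bar x_{j+1}}{e^\top\bar x_j}=1+qK-(1-\chi)(1+qK-K)\ge(1-q)(1+qK).\tag{3.24}$$

The last inequality is immediate if $1+qK-K\le0$. Otherwise it follows from (3.22) and the identity $(1+K)(1+qK-K)=1+qK-(1-q)K^2$.

Consider the potential $\Phi_j=(e^\top\bar x_j)(e^\top z_j^-)/\varepsilon_j^3$. By (3.23) and (3.24),

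$$\frac{\Phi_{j+1}}{\Phi_j}\ge(1+a)\frac{1+qK}{1-q}\ge(1+a)(1+b).$$

Lemma 3.2 gives $c_0^2\le e^\top\bar x_j\le e^\top z_j^-\le1$. Hence $\Phi_i\ge c_0^4/\varepsilon_i^3$ and $\Phi_k\le1/\varepsilon_k^3$, and (3.20) follows. □

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 3.1. Then*

$$\frac{\lambda_1-R(x_k)}{\lambda_1-\lambda_n}\le\left(\frac{8\ln(1/c_0)+18}{k+1}\right)^2\qquad\text{for all }k\ge0.$$

*Proof.* By Lemma 3.4, both kinds of step satisfy

$$(1+a_j)(1+b_j)\ge1+\sqrt{\varepsilon_j}\ge2^{\sqrt{\varepsilon_j}}.$$

Fix $\varepsilon\in(0,1)$ and an integer $l\ge0$. The indices $j$ with $16^l\varepsilon<\varepsilon_j\le16^{l+1}\varepsilon$ are consecutive. Let $N_l$ be their number. If $N_l>0$, then $4^l\sqrt\varepsilon<1$, and (3.20), applied between the first and last of these indices, gives

$$(N_l-1)\,4^l\sqrt\varepsilon\,\ln2\le4\Lambda+3\ln16.$$

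Thus $N_l\le(4\Lambda/\ln2+13)/(4^l\sqrt\varepsilon)$. Summing over $l$, we get

$$\#\{j:\varepsilon_j>\varepsilon\}\le\frac{8\Lambda+18}{\sqrt\varepsilon}.\tag{3.25}$$

For $\varepsilon<\varepsilon_k$, the left side is at least $k+1$. Letting $\varepsilon$ increase to $\varepsilon_k$ proves the theorem. □

### 3.5. Convergence rate with a gap

The algorithm need not restart near the solution, so we must control the memory inherited from the earlier non-convex phase. The following lemma does this.

**Lemma 3.5.** *Let $\zeta_k=\sqrt{\varepsilon_k/\gamma}$. If $0<\zeta_k\le1/8$, then*

$$\tan\angle(x_k,z_k^-)\le2\zeta_k,\qquad \tan\angle(x_k,z_k)\le2\zeta_k.$$

*Proof.* For a state $(x,p,\varepsilon)$, write $p=vx+u$ with $u^\top x=0$, and let $\eta=\|u\|^2/\|x\|^2$ and $c=e^\top x/\|x\|$. Define

$$J=\varepsilon\eta-\frac{e^\top u}{\|x\|},\qquad Z=\frac{\|x+\varepsilon p\|^2}{\|x\|^2}=(1+\varepsilon v)^2+\varepsilon^2\eta.$$

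We claim that every state satisfies

$$\gamma J\le Z.\tag{3.26}$$

If $p=0$, then $J=0$. An update increases $J$ by $\varepsilon\mu(1-c)$ and $Z$ by $\varepsilon^2\mu$. Since $1-c\le1-c^2\le\varepsilon/\gamma$ by (2.1), it preserves (3.26).

For a finite step, scale $x$ and $p$ so that $\|x\|=1$, and mark the new state by primes. Put $S=\sqrt{1+\delta^2\eta}$ and $N=\|x'\|$. By (3.7), $x'$ is parallel to $x+\delta u$, and $N=S/(1-\delta v)\ge S\ge1$. In the plane of $x$ and $u$, the direction orthogonal to $x'$ is $u-\delta\eta x$. Projecting $p$ onto it gives

$$u'=\frac{u-\delta\eta x}{NS},\qquad \eta'=\frac\eta{N^4}.$$

Consequently,

$$J'=\frac{(\varepsilon-\delta)\eta}{N^4}-\frac{e^\top u-\delta\eta c}{N^2S}\le\frac J{N^2S}.$$

Since $t\ge\delta$ and $v\ge0$, we also have $Z'=\|x+(t+\varepsilon-\delta)p\|^2/N^2\ge Z/N^2$. Thus $\gamma J'\le Z'$, which proves (3.26).

Now take either state with index $k$, and put

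$$T=\tan\angle(x,x+\varepsilon p)=\frac{\varepsilon\sqrt\eta}{1+\varepsilon v}.$$

Because $u^\top x=0$, (2.1) gives $e^\top u/\|x\|\le\zeta_k\sqrt\eta$. Multiplying (3.26) by $\varepsilon/[\gamma(1+\varepsilon v)^2]$, we find

$$T^2\le\zeta_kT+\zeta_k^2(1+T^2).$$

For $\zeta_k\le1/8$, this implies $T\le2\zeta_k$. □

**Lemma 3.6.** *If $i\le k$, $\varepsilon_i\le\gamma/64$ and $\varepsilon_k>0$, then $\sum_{j=i}^{k-1}a_j\le144\,\varepsilon_i/\gamma$.*

*Proof.* Let $\psi_j=\angle(z_j,e)$ and $\psi_j^-=\angle(z_j^-,e)$. For $i\le j\le k$, (2.1) and $c_j>0$ give $\angle(x_j,e)\le2\zeta_j$. By Lemma 3.5, both $\psi_j$ and $\psi_j^-$ are at most $4\zeta_j\le1/2$.

Put $\Omega(\psi)=-2\ln\cos\psi$. On $[0,1/2]$ we have $0\le\Omega'(\psi)\le3\psi$. In particular,

$$\Omega(\psi_i^-)\le24\,\varepsilon_i/\gamma.\tag{3.27}$$

First consider an update. Let $\tilde a=\varepsilon_j^2\mu_j\,e^\top\bar x_j/e^\top z_j^-\ge a_j$. Since $\|z_j^-\|\ge\|\bar x_j\|$ and $c_j\ge2/3$,

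$$\frac{\|\bar x_j\|^2}{\|z_j^-\|^2}\le\frac{\|\bar x_j\|}{\|z_j^-\|}\le\frac32\cdot\frac{e^\top\bar x_j}{e^\top z_j^-}.$$

Hence (3.10) and Bernoulli's inequality give

$$\Omega(\psi_j^-)-\Omega(\psi_j)\ge2\ln(1+\tilde a)-\ln\big(1+\tfrac32\tilde a\big)\ge\tfrac12\ln(1+a_j)\ge\frac{a_j}3.\tag{3.28}$$

Next consider step $j$, finite or infinite. By (3.11),

$$z_j=(1+\varepsilon_jv_j)\bar x_j+\varepsilon_j\nu_ju_j,\qquad z_{j+1}^-=(\chi_j+\varepsilon_jv_j)\bar x_j+\varepsilon_j\nu_ju_j.$$

By (3.8), $\chi_j+\varepsilon_jv_j\ge1$ and

$$1\le\frac{\tan\angle(x_j,z_{j+1}^-)}{\tan\angle(x_j,z_j)}=1+\frac{1-\chi_j}{\chi_j+\varepsilon_jv_j}\le1+\frac{\delta_j}{\varepsilon_j}.$$

The two points lie in the same half-plane bounded by the line through $x_j$. Lemma 3.5 therefore gives $\angle(z_j,z_{j+1}^-)\le2\zeta_j\delta_j/\varepsilon_j$, and so

$$\Omega(\psi_{j+1}^-)-\Omega(\psi_j)\le12\zeta_j\cdot\frac{2\zeta_j\delta_j}{\varepsilon_j}=\frac{24\,\delta_j}\gamma.\tag{3.29}$$

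Sum (3.28) over $j$, and use (3.27), (3.29), $\Omega\ge0$ and $\sum_{j\ge i}\delta_j\le\varepsilon_i$. This gives $\frac13\sum_{j=i}^{k-1}a_j\le48\,\varepsilon_i/\gamma$. □

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, let $\{x_k\}$ be generated by Algorithm 3.1, and let $0<\varepsilon\le1/2$. Then*

$$\frac{\lambda_1-R(x_k)}{\lambda_1-\lambda_n}\le\varepsilon\qquad\text{whenever}\qquad k>\frac C{\sqrt\gamma}\ln\frac1{c_0\varepsilon}.$$

*Proof.* Suppose $\varepsilon_k>\varepsilon$, and put $L=\ln(1/\varepsilon)\ge\ln2$. Divide the indices $j<k$ into three classes.

The first class consists of those with $\varepsilon_j>\gamma/64$. By (3.25), it has at most $8(8\Lambda+18)/\sqrt\gamma$ members.

The second consists of the remaining indices with $b_j\ge\sqrt\gamma$. Each contributes at least $\sqrt\gamma\ln2$ to (3.20). Taking $i=0$ there shows that this class has at most $(4\Lambda+3L)/(\sqrt\gamma\ln2)$ members.

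In the third class, $\varepsilon_j\le\gamma/64$ and $b_j<\sqrt\gamma\le1$. By Lemma 3.4, these steps are finite and $a_j\ge\varepsilon_j/(2\sqrt\gamma)$. Consider the members with $2^l\varepsilon<\varepsilon_j\le2^{l+1}\varepsilon$. By Lemma 3.6, their $a_j$ sum to at most $144\cdot2^{l+1}\varepsilon/\gamma$, so there are at most $576/\sqrt\gamma$ of them. At most $L/\ln2$ values of $l\ge0$ occur.

Adding the three counts gives $k\le C(\Lambda+L)/\sqrt\gamma$. □

## 4. Applications in computing eigenvalues

We return to the setting of [21], where $A$ is positive definite, $x_0$ is a normalized Gaussian vector, and accuracy is measured by

$$\mathrm{Relerr}_k=\frac{\lambda_1-R(x_k)}{\lambda_1}.$$

Put $\widehat x_k=\sqrt{R(x_k)}\,x_k/\|x_k\|$. This point minimizes the quartic (1.2) on the ray through $x_k$.

**Theorem 4.1.** *Let $A$ be symmetric positive definite with $n\ge2$. Let $x_0$ be uniformly distributed on the unit sphere, and let $\{x_k\}$ be generated by Algorithm 3.1.*

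*(a) With probability one, $\widehat x_k$ converges to a global minimizer of (1.2), and*

$$F(\widehat x_k)-\min F\le\tfrac12\lambda_1^2\,\mathrm{Relerr}_k.$$

*(b) For every $k\ge0$,*

$$\mathbb E\,\mathrm{Relerr}_k\le\left(\frac{4\ln n+30}{k+1}\right)^2.$$

*(c) For $0<\xi<1$, with probability at least $1-\xi$, the following holds for all $k$ simultaneously:*

$$R(x_k)\le\lambda_1\le R(x_k)+\frac{\sqrt n}\xi\cdot\frac{\|Ax_k-R(x_k)x_k\|}{\|x_k\|}.$$

*Proof.* The case $\lambda_1=\lambda_n$ is trivial. Otherwise we use the standard estimate $\mathbb P(c_0\le s)\le s\sqrt n$. For $n\ge3$, it holds because a coordinate of $x_0$ has density at most $\sqrt{n/(2\pi)}$. For $n=2$, it follows from $\frac2\pi\arcsin s\le s$.

In particular, Assumption 2.1 holds almost surely. Part (a) follows from Theorems 2.1 and 3.1 and the identity $F(\widehat x_k)=-R(x_k)^2/4$. Part (c) follows from Theorem 3.1 with $s=\xi/\sqrt n$.

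For (b), let $W=\max\{\Lambda-\frac12\ln n,0\}$. Then $\mathbb P(W>t)\le\exp(-t)$, so $\mathbb EW^2\le2$. By Minkowski's inequality,

$$\big(\mathbb E(8\Lambda+18)^2\big)^{1/2}\le4\ln n+18+8\sqrt2\le4\ln n+30.$$

Now apply Theorem 3.2 and use $\lambda_1-\lambda_n\le\lambda_1$. □

Part (b) has the same form as the Lanczos bound in Theorem 2.2. In the dimensions covered by the lower bound of [22], no increase of the memory can improve its order. Part (c) provides a stopping test that certifies the largest eigenvalue from quantities available during the run. The experiments in [21] instead stop by comparison with a value computed beforehand by EIGS.

These comparisons concern worst-case bounds. Since $x_k$ lies in a Krylov space of dimension at most $k+1$, the corresponding Ritz value is always at least as accurate, and on a particular matrix it may be much more accurate.

## 5. Conclusions

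The Fletcher–Reeves method, viewed here as a memory-one BFGS method with a modified secant equation, solves the non-convex problem (1.1) globally when the line search is exact. From every initial point not orthogonal to the dominant eigenspace, it satisfies both classical Lanczos iteration bounds up to absolute constants. It uses one matrix-vector product per iteration and no spectral information.

The constants have not been optimized, and no numerical experiments are reported. The analysis does not cover rounding errors, preconditioning, inexact line searches, memory greater than one, or direct application of the method to the quartic (1.2).

## References

[1] F. Alimisis, S. Vary, and B. Vandereycken, *A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem*, arXiv:2406.18433.

[2] G. Auchmuty, *Unconstrained variational principles for eigenvalues of real symmetric matrices*, SIAM J. Math. Anal., 20 (1989), 1186-1207.

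[3] W. W. Bradbury and R. Fletcher, *New iterative methods for solution of the eigenproblem*, Numer. Math., 9 (1966), 259-267.

[4] A. A. Casulli, D. Kressner, and N. Shao, *Lanczos with compression for symmetric eigenvalue problems*, arXiv:2602.20948.

[5] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[6] A. Edelman and S. T. Smith, *On conjugate gradient-like methods for eigen-like problems*, BIT, 36 (1996), 494-508.

[7] R. Fletcher and C. M. Reeves, *Function minimization by conjugate gradients*, Comput. J., 7 (1964), 149-154.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), 409-436.

[9] S. Karimi and S. A. Vavasis, *A unified convergence bound for conjugate gradient and accelerated gradient*, arXiv:1605.00320.

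[10] A. V. Knyazev, *Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), 517-541.

[11] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), 1094-1122.

[12] D. H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math., 129 (2001), 15-35.

[13] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), 503-528.

[14] E. E. Ovtchinnikov, *Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I: computing an extreme eigenvalue*, SIAM J. Numer. Anal., 46 (2008), 2567-2592.

[15] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), 341-349.

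[16] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Program., 12 (1977), 241-254.

[17] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), 687-706.

[18] M. K. Sahu and S. R. Pattanaik, *Modified limited memory BFGS with displacement aggregation and its application to the largest eigenvalue problem*, arXiv:2301.05447.

[19] D. F. Shanno, *Conjugate gradient methods with inexact searches*, Math. Oper. Res., 3 (1978), 244-256.

[20] N. Shao, W. Chen, and Z. Bai, *EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity*, SIAM J. Matrix Anal. Appl., 46 (2025).

[21] Z. Shi, G. Yang, and Y. Xiao, *A limited memory BFGS algorithm for non-convex minimization with applications in matrix largest eigenvalue problem*, Math. Methods Oper. Res., DOI 10.1007/s00186-015-0527-8.

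[22] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. 50th ACM Symposium on Theory of Computing, 2018.

[23] P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré, *Accelerated stochastic power iteration*, Proc. 21st International Conference on Artificial Intelligence and Statistics, 2018.

[24] H. Yang, *Conjugate gradient methods for the Rayleigh quotient minimization of generalized eigenvalue problems*, Computing, 51 (1993), 79-94.
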